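\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PPAD}{\textup{\textsf{PPAD}}}
\newcommand{\PURIFY}{\textup{\textsf{PURIFY}}}
\newcommand{\PC}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\EOL}{\textup{\textsc{End-of-Line}}}

\title{Time versus Accuracy for Well-Supported Equilibria\\ in Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider best-shot public goods games on directed graphs. For price $1/2$, Do Dinh and Hollender (2024) proved that finding a $(1/2-\delta)$-well-supported Nash equilibrium is \PPAD-hard for every constant $\delta>0$, and asked whether their gadgets must grow as $\delta\to0$. We give an algorithm that finds such an equilibrium of an $n$-player game in time $2^{O(\delta n)}$, up to a polynomial factor. It follows unconditionally that a gadget implementing $m$ of their \PURIFY{} gates needs $\Omega(m/\delta)$ players. Using a new gadget that processes many bits at once, we also show that the exponent $\delta n$ is optimal up to a constant factor, provided that \EOL{} requires time exponential in the size of its circuits. Under this assumption, the limit of polynomial-time solvability lies at $\delta=\Theta((\log n)/n)$. We prove corresponding results for every price.
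\end{abstract}

\section{Introduction}

Someone who pays for a street light or publishes a useful piece of information also serves people who paid nothing. Networked public goods games~\cite{BK07} describe the resulting incentives. In the \emph{best-shot} version on a directed graph, each node is a player who may produce the good at a price $p\in(0,1)$. A player gains $1$ if the good is produced by that player or by one of its in-neighbors.

Such a game need not have a pure equilibrium, and mixed equilibria are hard to find. Papadimitriou and Peng~\cite{PP23} proved that computing an $\eps$-well-supported Nash equilibrium ($\eps$-WSNE) is \PPAD-hard for some small constant $\eps$. Do Dinh and Hollender~\cite{DH24} extended this to every constant $\eps<\min\{p,1-p\}$, by a reduction from the \PC{} problem of Deligkas et al.~\cite{DFHM22}. They also observed that the problem is trivial at $\eps=\min\{p,1-p\}$.

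This classifies all constant values of $\eps$, but it does not tell us how a hard problem turns into a trivial one. The gadget that simulates a \PURIFY{} gate in~\cite{DH24} has $\Theta(R)$ players, where
\[
R=\frac{\ln(p-\eps)}{\ln(p+\eps)},
\]
and $R$ tends to infinity as $\eps$ approaches the trivial bound. Do Dinh and Hollender ask whether a gadget of size independent of $\eps$ exists, whether their theorem holds for graphs of bounded degree, and whether there are positive results. Kanellopoulos and Melissourgos~\cite[Appendix F.2]{KM26} recently showed that the trivial bound can be beaten in polynomial time under any fixed bound on the in-degree. For unrestricted graphs, we know of no earlier algorithm whose exponential rate tends to zero as $R$ grows.

\paragraph*{Our contribution.}
We show that the difficulty of an $n$-player instance is measured by $\lambda n$, where
\[
\lambda=\frac{1+\ln R}{R}.
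\]
\begin{itemize}
\item An $\eps$-WSNE can be found in time $2^{O(\lambda n)}$, up to a polynomial factor, on every graph (Theorem~\ref{thm:algorithm}). This is polynomial when $R=\Omega(n)$.

\item A gadget that implements $m$ \PURIFY{} gates, with bits encoded by pure strategies as in~\cite{DH24}, needs $\Omega(m/\lambda)$ players, even if the gates share auxiliary players (Theorem~\ref{thm:size}). This bound is unconditional. Thus the number of players per gate in~\cite{DH24} can be reduced by at most a factor $O(1+\ln R)$.

\item This factor can be saved by bypassing \PC. An \EOL{} instance with $m$-bit vertices and circuits of size $\ell$ reduces to a game with $O(\ell+R+m/\lambda)$ players (Theorem~\ref{thm:reduction}). If \EOL{} requires time $2^{\Omega(\ell)}$, then finding an $\eps$-WSNE requires time $2^{\Omega(\lambda n)}$ whenever $R=o(n)$, so our algorithm is optimal up to the constant in the exponent (Theorem~\ref{thm:lower}). Here $\eps$ may be constant or any non-decreasing, efficiently computable function of $n$.
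\end{itemize}
To exclude polynomial time for $R=o(n)$, it is enough to assume that \EOL{} has no $2^{o(m)}\poly(\ell)$-time algorithm. For a decision version that our algorithm also solves, the ordinary Exponential Time Hypothesis gives the matching bound. The following table expresses these results in terms of $\delta=\min\{p,1-p\}-\eps$, for fixed $p$ and $\delta\to0$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
price & order of $R$ & order of the exponent $\lambda n$ & $R=\Omega(n)$ means\\ \hline
$p<1/2$ & $\log(1/\delta)$ & $n\log\log(1/\delta)/\log(1/\delta)$ & $\delta\le 2^{-\Omega(n)}$\\
$p=1/2$ & $\delta^{-1}\log(1/\delta)$ & $\delta n$ & $\delta=O((\log n)/n)$\\
$p>1/2$ & $\delta^{-1}$ & $\delta n\log(1/\delta)$ & $\delta=O(1/n)$
\end{tabular}
\end{center}

Along the way we locate the threshold for bounded degree. For fixed $p$ and $\eps$ and in-degree at most $d$, the problem is solvable in polynomial time if $d\le R$ and \PPAD-hard if $d>R$ (Theorem~\ref{thm:degree}). This takes only an elementary algorithm and a small change to the gadget of~\cite{DH24}.

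\paragraph*{Techniques and related work.}
Trade-offs between exponential time and approximation have been studied for optimization problems such as independent set~\cite{CLN13,BCLNN19}. Our algorithm guesses a short description of an unknown exact equilibrium, in the spirit of the graph container method of Kleitman and Winston~\cite{KW82}. The description records the updates of a learning procedure, and we bound its length by adapting Littlestone's analysis of Winnow~\cite{Lit88}.

For the lower bound, a quasilinear reduction from \EOL{} to \PC{} can be obtained by going through generalized circuits~\cite{Rub18,BPR16,DFHM26}. However, even a linear-size reduction, followed by the gadget of~\cite{DH24}, would give only the exponent $n/R$. We use a Hadamard code to process about $\log R$ bits with $O(R)$ players. The resulting gadget is weaker than $\log R$ separate \PURIFY{} gates, since one mixed input may spoil all of its outputs. We therefore give a new reduction for which this weak guarantee suffices. It uses the idea, due to Hirsch, Papadimitriou and Vavasis~\cite{HPV89}, of placing a backward flow alongside a forward flow. Error-correcting codes were previously used to embed \EOL{} by Rubinstein~\cite{Rub16}.

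\section{Preliminaries}

We first restate the equilibrium conditions in additive form. We then recall the two problems from which we reduce. Throughout, $p$ and $\eps$ are rational, $0<\eps<\min\{p,1-p\}$, and $R$ and $\lambda$ are as in the introduction. Note that $R>1$ increases with $\eps$, and that $\lambda<1$ decreases with $R$. The constants hidden in bounds such as $O(\lambda n)$ do not depend on $p$ or $\eps$.

\subsection{Public Goods Games}

A game consists of a price $p$ and a directed graph on $[n]$ without loops or parallel edges. We write $N(i)$ for the set of in-neighbors of player $i$. In a profile $s\in[0,1]^n$, player $i$ produces with probability $s_i$. Producing pays $1-p$, and not producing pays $1-\prod_{j\in N(i)}(1-s_j)$ in expectation. The advantage of producing is therefore
\[
\Delta_i=\prod_{j\in N(i)}(1-s_j)-p.
\]

\begin{definition}[Equilibria]
A profile $s$ is an \emph{$\eps$-WSNE} if, for every $i$, $s_i<1$ implies $\Delta_i\le\eps$, and $s_i>0$ implies $\Delta_i\ge-\eps$. Replacing $\eps$ by $0$ defines an \emph{exact equilibrium}. One always exists, by Nash's theorem.
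\end{definition}

Taking logarithms gives conditions like those of the threshold games of~\cite{PP23}. The \emph{effort} of player $i$ is
\[
y_i=\frac{\ln(1-s_i)}{\ln(p+\eps)}\in[0,\infty].
\]
Thus $s_i=0$ means $y_i=0$, and $s_i=1$ means $y_i=\infty$. For a set $I$ of players, let $y(I)=\sum_{j\in I}y_j$.

\begin{definition}[$r$-solution]
For $r\ge1$, a vector $y\in[0,\infty]^n$ is an \emph{$r$-solution} if, for every $i$,
\[
\text{(A)}\quad y_i<\infty\implies y(N(i))\ge1,
\qquad\qquad
\text{(B)}\quad y_i>0\implies y(N(i))\le r.
\]
The \emph{pattern} of $y$ records which entries are $0$, which are $\infty$, and which are neither.
\end{definition}

\begin{lemma}\label{lem:effort}
A profile is an $\eps$-WSNE if and only if its efforts form an $R$-solution. It is an exact equilibrium if and only if its efforts, computed with $\eps=0$, form a $1$-solution.
\end{lemma}
\begin{proof}
We have $\Delta_i+p=(p+\eps)^{y(N(i))}$ and $p-\eps=(p+\eps)^R$, with $0<p+\eps<1$. Hence $\Delta_i\le\eps$ is equivalent to $y(N(i))\ge1$, and $\Delta_i\ge-\eps$ is equivalent to $y(N(i))\le R$. The same computation applies to $\eps=0$, where $R=1$.
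\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $r=1$ or $2r\le R$. Given an $r$-solution whose finite entries are rational, one can compute in polynomial time a rational $\eps$-WSNE whose efforts have the same pattern.
\end{lemma}
\begin{proof}
Replace every finite entry larger than $1$ by $1$. This preserves (A), (B) and the pattern. Let $\rho=\min\{2,R\}$. For each $i$ with $0<y_i\le1$, choose a rational $s_i$ whose effort lies in $[y_i,\rho y_i]$. The admissible values form an interval whose length is at least inverse exponential in the input size, so polynomially many bits of precision suffice. Set $s_i=0$ if $y_i=0$, and $s_i=1$ if $y_i=\infty$. The new efforts form a $\rho r$-solution, and $\rho r\le R$.
\end{proof}

\subsection{Pure-Circuit and End-of-Line}

\begin{definition}[\PC~\cite{DFHM22}]
An instance consists of nodes and gates, where the nodes of a gate are distinct and each node is an output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$, subject to the following rules.
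\begin{itemize}
\item A NOR gate (two inputs) or NOT gate (one input) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
\item A \PURIFY{} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Corollary 2.3]{DFHM22}}]\label{thm:pc}
\PC{} with these three gates is \PPAD-complete, even if each node is an input of exactly one gate.
\end{theorem}

\begin{definition}[\EOL]
We are given Boolean circuits $S,P\colon\{0,1\}^m\to\{0,1\}^m$ with $P(0^m)=0^m\ne S(0^m)$. The task is to find $x$ such that $P(S(x))\ne x$, or such that $x\ne0^m$ and $S(P(x))\ne x$. The \emph{size} $\ell\ge m$ is the total number of inputs and gates, the latter having fan-in at most two.
\end{definition}

This is the problem that defines \PPAD. We use two hypotheses about deterministic algorithms for it.
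\begin{description}
\item[(H1)] \EOL{} cannot be solved in time $2^{o(m)}\poly(\ell)$.
\item[(H2)] For some $\gamma>0$, \EOL{} cannot be solved in time $O(2^{\gamma\ell})$.
\end{description}
Clearly (H2) implies (H1). Both are variants of the exponential time hypothesis for \PPAD{} of Babichenko, Papadimitriou and Rubinstein~\cite{BPR16}. Their formulation allows polylogarithmic losses in the exponent, and we do not claim that it implies either variant. We need the sharper forms because we determine the exponent up to a constant.

We also use the ordinary Exponential Time Hypothesis (ETH). By the sparsification lemma~\cite{IPZ01}, it implies that, for some $\gamma>0$, 3-SAT formulas with $\ell$ literal occurrences cannot be decided in time $O(2^{\gamma\ell})$.

\section{The Algorithm}

We say that a profile $s$ \emph{coarsens} a profile $s^*$ if $s_i=s_i^*$ whenever $s_i\in\{0,1\}$. The algorithm finds a coarsening of every exact equilibrium. This stronger guarantee will give the lower bound on the size of gadgets.

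\begin{theorem}\label{thm:algorithm}
Given an $n$-player game and $\eps$, one can compute a list of at most $2^{O(\lambda n)}$ profiles, each an $\eps$-WSNE, such that every exact equilibrium is coarsened by a profile in the list. In particular, the list is non-empty. The running time is $2^{O(\lambda n)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Suppose first that $R<6$. Once a pattern is fixed, the $1$-solutions with that pattern are described by a system of strict and weak linear inequalities. We solve all $3^n=2^{O(\lambda n)}$ systems and apply Lemma~\ref{lem:round} to one solution of each feasible system.

Now let $R\ge6$, and set
\[
r=\min\{\lfloor R/2\rfloor,\ 8n+3\}\ge3,
\qquad
k=\left\lfloor\frac{8n}{r-2}\right\rfloor.
\]
The integer $r$ can be computed by comparing powers of $p+\eps$ with $p-\eps$.

\medskip\noindent\textbf{Construction.}
We maintain a weight $w_i$ for each player, initially $2$, and a set $K$ of producers, initially empty. A player $i$ is \emph{overloaded} if $w_i>0$ and $w(N(i))>r$. It is \emph{starved} if $i\notin K$, $N(i)\cap K=\emptyset$ and $w(N(i))<1$. As long as a player of either kind exists, we take the first such player $i$ and make one of two moves.
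\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{6.3cm}|l}
 & \emph{commit} & \emph{rescale}\\ \hline
$i$ overloaded & set $w_i=0$ & halve $w_j$ for all $j\in N(i)$\\
$i$ starved & add $i$ to $K$, and set $w_j=0$ for all out-neighbors $j$ of $i$ & double $w_j$ for all $j\in N(i)$
\end{tabular}
\end{center}
When no such player remains, we output the vector $y$ with $y_i=\infty$ for $i\in K$ and $y_i=w_i$ for $i\notin K$.

The choice of moves is read from an \emph{advice string} containing exactly $n$ letters ``commit'' and $k$ letters ``rescale''. We try every advice string, abandoning a run if it needs more letters than the string has. Whenever a run outputs an $r$-solution, we apply Lemma~\ref{lem:round} and add the result to the list.

\medskip\noindent\textbf{Running time.}
Each run makes $O(n)$ moves and takes polynomial time. There are $\binom{n+k}{k}$ runs, which is one if $k=0$. If $k\geq 1$, then $r=\lfloor R/2\rfloor$. Since $(e(n+x)/x)^x$ increases with $x>0$, we obtain
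\[
\binom{n+k}{k}\le\left(\frac{e(n+k)}{k}\right)^{k}\le\left(\frac{e(r+6)}{8}\right)^{8n/(r-2)}=2^{O(\lambda n)}.
\]

\medskip\noindent\textbf{Correctness.}
Fix an exact equilibrium, and let $y^*$ be the corresponding $1$-solution. Consider the run that commits at an overloaded player $i$ exactly when $y_i^*=0$, and at a starved player $i$ exactly when $y^*_i=\infty$. This run maintains the invariants
\begin{equation}\label{eq:inv}
w_j=0\implies y_j^*=0,\qquad j\in K\implies y_j^*=\infty,\qquad w_j\le2.
\end{equation}
For the first, note that $y_i^*=\infty$ forces $y_j^*=0$ at every out-neighbor $j$ of $i$, by (B). For the third, note that only weights smaller than $1$ are doubled.

A player with $y_i^*=0$ is never overloaded again after a commit at $i$, and a player with $y_i^*=\infty$ is never starved again. Hence the run makes at most $n$ commits.

To count the other moves, let $H$ and $D$ be the numbers of halving and doubling moves made up to some moment. Put $z_j=\min\{y_j^*,1\}$ and
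\[
\Psi=\sum_{j\,:\,z_j>0}z_j\log_2\frac{2}{w_j}.
\]
By~\eqref{eq:inv}, $\Psi$ is finite and non-negative. It starts at $0$, and commits do not change it. A halving move at $i$ has $y_i^*>0$, so it increases $\Psi$ by $z(N(i))\le y^*(N(i))\le1$. A doubling move at $i$ has $y_i^*<\infty$ and hence $y^*(N(i))\ge1$, so it decreases $\Psi$ by $z(N(i))\ge1$. It follows that $D\le H$.

The total weight starts at $2n$. A halving move lowers it by more than $r/2$, a doubling move raises it by less than $1$, and a commit does not raise it. Therefore
\[
0\le 2n-Hr/2+D\le 2n-H(r-2)/2,
\]
which gives $H+D\le2H\le 8n/(r-2)$. The run thus terminates, and its moves form a prefix of an advice string.

It remains to check the output $y$. If $y_i<\infty$, then $i\notin K$. As $i$ is not starved, either $N(i)$ meets $K$ or $w(N(i))\ge1$, and (A) follows. If $y_i>0$, then $w_i>0$, where for $i\in K$ we use~\eqref{eq:inv}. All out-neighbors of $K$ have weight zero, so $N(i)\cap K=\emptyset$. As $i$ is not overloaded, $y(N(i))=w(N(i))\le r$, which is (B). Finally, \eqref{eq:inv} shows that $y_i=y_i^*$ whenever $y_i\in\{0,\infty\}$. The profile obtained from $y$ therefore coarsens the chosen equilibrium.
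\end{proof}

\section{Gadgets and Their Size}

A \emph{gadget} is a directed graph, possibly depending on $p$ and $\eps$, in which some players without in-neighbors are designated as inputs. A game \emph{contains} the gadget if it has the gadget as a subgraph and gives no additional in-neighbors to its non-input players. A property of a gadget is required to hold in every $\eps$-WSNE of every game that contains it.

From now on we write $u=0$ and $u=1$ for $s_u=0$ and $s_u=1$. In these two cases the player $u$ is \emph{pure}. Otherwise it represents the value $\bot$. A \emph{word} is a tuple of players, and it is pure if all its players are.

As observed in~\cite{DH24}, each player is a NOR gate: it equals $1$ if all its in-neighbors equal $0$, by (A), and it equals $0$ if some in-neighbor equals $1$, by (B). From this we build constants and NOT, OR and AND gates in the usual way. An OR of any fan-in takes two players. An AND equals $0$ as soon as one input equals $0$, and an OR equals $1$ as soon as one input equals $1$, whatever the other inputs are. Any Boolean circuit of fan-in two can be built with $O(1)$ players per gate, and is evaluated correctly on pure inputs.

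\subsection{Single Bits and Bounded Degree}

The following is the \PURIFY{} gadget of~\cite{DH24}, with its in-degree reduced to $\lfloor R\rfloor+1$. We call it the \emph{chain gadget}.

\begin{lemma}\label{lem:chain}
There is a gadget with $O(R)$ players, input $u$ and outputs $v,v'$, such that $v=v'=u$ if $u$ is pure, and $v=1$ whenever $v'\ne0$. In particular, it implements a \PURIFY{} gate.
\end{lemma}
\begin{proof}
Let $L=\lfloor R\rfloor+1$. Take a path $u\to c_1\to\dots\to c_{2L+1}\to v'$, a player $c_*$ with in-neighbors $c_2,c_4,\dots,c_{2L}$, and an edge $c_*\to v$. The claim for pure $u$ follows from the NOR rule.

Suppose that $v'\ne0$. Then $c_{2L+1}\ne1$, so $c_{2L}$ has effort at least $1$ by (A). In particular $c_{2L}\ne0$, and we can repeat the argument backwards along the path. All $L>R$ in-neighbors of $c_*$ thus have effort at least $1$. By (B) we get $c_*=0$, and so $v=1$.
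\end{proof}

\begin{theorem}\label{thm:degree}
Fix $p$, $\eps$ and an integer $d\ge1$. If $(p+\eps)^d\ge p-\eps$, that is, if $d\le R$, then an $\eps$-WSNE can be found in polynomial time on graphs of in-degree at most $d$. Otherwise the problem is \PPAD-hard on these graphs, even with out-degree at most $2$.
\end{theorem}
\begin{proof}
Let $d\le R$. We first fix the forced players and then let the others mix, as is done for graphical games in~\cite{DFHM23}. While some remaining player has no remaining in-neighbor, set it to $1$, set its remaining out-neighbors to $0$, and remove all of these players. Each player set to $1$ has only in-neighbors set to $0$, and each player set to $0$ has an in-neighbor set to $1$. Give every player left at the end probability $1-p-\eps$, that is, effort $1$. Each of them has $1\le y(N(i))\le d$, so the efforts form an $R$-solution.

Let $d>R$, so that $d\ge\lfloor R\rfloor+1\ge2$. Take an instance from Theorem~\ref{thm:pc}. Implement its NOR and NOT gates by edges, and its \PURIFY{} gates by chain gadgets. The game has the stated degrees, and every $\eps$-WSNE gives a solution of the instance.
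\end{proof}

For example, for $p=1/2$ and in-degree $2$ the threshold is $\eps=(\sqrt5-2)/2\approx0.118$.

\subsection{Many Bits at Once}

\begin{definition}[Guard]
An \emph{$m$-bit guard} is a gadget with an input word $U$ and an output word $X$, both of length $m$, and a further output $g$, called the flag, such that:
\begin{enumerate}[(G1)]
\item if $U$ is pure, then $X=U$ and $g=1$;
\item if $g\ne0$, then $X$ is pure.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:size}
There is an $m$-bit guard with $O(R+m/\lambda)$ players. Conversely, every $m$-bit guard has $\Omega(m/\lambda)$ players, and so does every gadget that implements $m$ \PURIFY{} gates on $m$ distinct inputs.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Let $t$ be the least integer with $2^t>4R$. Then $2^t\le8R$ and $t\ge1+\ln R$. Split $U$ into $\lceil m/t\rceil$ blocks of $t$ bits, padding the last block with constant zeros. We use $O(2^t)$ players per block, which gives the stated size.

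A \emph{pool} is a family of players $b_{\alpha,\beta}$ indexed by $(\alpha,\beta)\in\mathbb F_2^t\times\mathbb F_2$. To \emph{decode} a pool, we add players $q_\sigma$ and $h_\alpha$, for all $\sigma,\alpha\in\mathbb F_2^t$, with
\[
N(q_\sigma)=\{b_{\alpha,\beta}:\langle\alpha,\sigma\rangle\ne\beta\},
\qquad
N(h_\alpha)=\{b_{\alpha,0},b_{\alpha,1}\}.
\]
For each block $u$ of the input we do the following.
\begin{enumerate}
\item Build a pool in which $b_{\alpha,\beta}$ is the output of a circuit testing whether $\langle\alpha,u\rangle=\beta$. This takes $O(2^t)$ gates in total, since each parity is obtained from an earlier one by a single XOR. Decode the pool, obtaining players $q_\sigma$ and $h_\alpha$.
\item Build a second pool in which $b'_{\alpha,\beta}$ is the OR of all $q_\sigma$ with $\langle\alpha,\sigma\rangle=\beta$ (an empty OR is $0$). Decode it, obtaining players $q'_\sigma$ and $h'_\alpha$.
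\item Let the $i$th output of the block be the OR of all $q'_\sigma$ with $\sigma_i=1$.
\end{enumerate}
The word $X$ consists of the first $m$ outputs. The flag $g$ is the NOR of all players $h_\alpha$ and $h'_\alpha$ of all blocks.

\medskip\noindent\textbf{Correctness.}
Suppose that a block is pure and equals $\sigma$. Then $b_{\alpha,\beta}$ is $1$ if $\langle\alpha,\sigma\rangle=\beta$ and $0$ otherwise. Hence all $h_\alpha$ are $0$, $q_\sigma=1$, and $q_\tau=0$ for $\tau\ne\sigma$. The second pool then has the same values as the first. So all $h'_\alpha$ are $0$ and the block outputs $\sigma$. This proves (G1).

Now suppose that $g\ne0$, and fix a block. No $h_\alpha$ equals $1$, so by (A) each pair $\{b_{\alpha,0},b_{\alpha,1}\}$ has total effort at least $1$. For $\sigma\ne\tau$, there are $2^{t-1}$ vectors $\alpha$ with $\langle\alpha,\sigma\rangle\ne\langle\alpha,\tau\rangle$. For each of them, one member of the pair lies in $N(q_\sigma)$ and the other in $N(q_\tau)$. Hence
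\[
y(N(q_\sigma))+y(N(q_\tau))\ge2^{t-1}>2R.
\]
By (B), at most one of the players $q_\sigma$ is non-zero. The same argument shows that at most one of the players $q'_\sigma$ is non-zero.

Choose $\sigma$ such that $q_\tau=0$ for all $\tau\ne\sigma$. Every in-neighbor of $q'_\sigma$ is an OR of players $q_\tau$ with $\tau\ne\sigma$, and so equals $0$. Thus $q'_\sigma=1$, and consequently $q'_\tau=0$ for all $\tau\ne\sigma$. The block outputs the pure word $\sigma$, which proves (G2).

\medskip\noindent\textbf{Lower bound.}
Take a gadget of either kind with $n$ players and inputs $u_1,\dots,u_m$. Join each $u_i$ to a new player $u_i'$ by edges in both directions. The resulting game has at most $2n$ players. For $\sigma\in\{0,1\}^m$, set $u_i=\sigma_i$ and $u_i'=1-\sigma_i$. These players are best-responding whatever the others do. Applying Nash's theorem to the others, we obtain an exact equilibrium $s^\sigma$. Since $s^\sigma$ is also an $\eps$-WSNE, the outputs of the gadget copy $\sigma$, and the flag, if there is one, equals $1$.

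Let $s$ be an $\eps$-WSNE that coarsens $s^\sigma$. For \PURIFY{} gates, some output of the $i$th gate is pure in $s$, and every such output equals $\sigma_i$. For a guard, the flag is non-zero in $s$, so the output word is pure and equals $\sigma$. In both cases $s$ determines $\sigma$. The list of Theorem~\ref{thm:algorithm} therefore has at least $2^m$ members, and $m=O(\lambda n)$.
\end{proof}

\section{Reduction from End-of-Line}

The reduction uses only two guards and eight chain gadgets. We arrange them into two \emph{registers}, each of which stores a word together with a level indicating how strongly that word is held.

A register receives at most four \emph{offers} $(c_a,W_a)$, each consisting of a control player $c_a$ and a word $W_a$ of length $m$. It outputs a word $X$ and four level players $T^1,\dots,T^4$. Square brackets will denote the output of a Boolean circuit that tests the enclosed condition. To build the register, compute $U=\bigvee_a(c_a\wedge W_a)$ bit by bit, and feed $U$ into a guard with output $X$ and flag $g$. Next compute
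\[
f_0=g\wedge\bigvee_a\bigl(c_a\wedge[X=W_a]\bigr).
\]
Finally, for $k=1,\dots,4$, feed $f_{k-1}$ into a chain gadget with outputs $v=T^k$ and $v'=f_k$.

Fix an $\eps$-WSNE. An offer is \emph{dead} if $c_a=0$, \emph{live} if $c_a\ne0$, and \emph{firm} if $c_a=1$. The register is \emph{empty} if $T^1=0$ and \emph{full} if $T^4=1$.

\begin{lemma}\label{lem:register}
If $T^{k+1}\ne0$, then $T^k=1$. In particular, all levels of an empty register are $0$, and all levels of a full register are $1$. If the register is non-empty, then $X$ is pure. Moreover, provided that every live offer carries a pure word:
\begin{enumerate}[(R1)]
\item if the register is non-empty, then some live offer carries $X$;
\item if some offer is firm and all live offers carry the same word, then the register is full.
\end{enumerate}
\end{lemma}
\begin{proof}
If $T^{k+1}\ne0$, then $f_k\ne0$, so $T^k=1$ by Lemma~\ref{lem:chain}. If $T^1\ne0$, then $f_0\ne0$. Hence $g\ne0$, and $X$ is pure. Also, for some $a$, both $c_a$ and $[X=W_a]$ are non-zero. When $W_a$ is pure this gives $X=W_a$, proving (R1). Under the assumptions of (R2), $U$ is pure and equals the common word. By (G1) we get $X=U$ and $g=1$. Thus $f_0=1$, and all levels are $1$.
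\end{proof}

\begin{theorem}\label{thm:reduction}
Given $p$, $\eps$ and an \EOL{} instance with $m$-bit vertices and size $\ell$, one can construct a game with price $p$ and $O(\ell+R+m/\lambda)$ players, such that a solution of the instance can be read off from any $\eps$-WSNE. The construction takes time polynomial in the input size and the number of players.
\end{theorem}

\begin{proof}
Draw an edge from $x$ to $x'\ne x$ if $S(x)=x'$ and $P(x')=x$. The vertex $0^m$ has no incoming edge. We may assume that it has an outgoing edge, since otherwise it is a solution. Every other vertex with exactly one incident edge is a solution.

We subdivide the edges. That is, we pass to the graph on $\{0,1\}\times\{0,1\}^m$ in which each edge $x\to x'$ becomes $(0,x)\to(1,x)\to(0,x')$, and we refer to the first coordinate as the \emph{side}. This graph is bipartite, has in- and out-degrees at most one, and has no cycle of length two. Let $o=(0,0^m)$. Call a vertex an \emph{end} if it differs from $o$ and has exactly one incident edge. Every end is of the form $(0,x)$ for a solution $x$. Adjacency, successors and predecessors are computed by circuits of size $O(\ell)$, with arbitrary output when the successor or predecessor does not exist.

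\medskip\noindent\textbf{Construction.}
For $i\in\{0,1\}$, take a register with word $X_i$ and levels $T_i^1,\dots,T_i^4$. We regard $X_i$ as a vertex on side $i$. Writing $j=1-i$, we make the following offers to register $i$.
\begin{itemize}
\item The \emph{forward} offer carries the successor of $X_j$. Its control is
\[
T_j^4\wedge[X_j\text{ has a successor}].
\]
\item The \emph{backward} offer carries the predecessor of $X_j$. Its control is
\[
T_j^1\wedge\neg T_j^3\wedge[X_j\text{ has a predecessor}]\wedge\neg\bigl(T_i^1\wedge[X_j\to X_i]\bigr).
\]
\item The \emph{keep} offer carries $X_i$. Its control is
\[
T_i^2\wedge[X_i\text{ is not isolated}]\wedge\neg\bigl(T_j^1\wedge[X_0,X_1\text{ are not adjacent}]\bigr)\wedge\neg\bigl(T_j^3\wedge[X_i\to X_j]\bigr).
\]
\item The \emph{start} offer, made only to register $0$, carries $o$. Its control is
\[
\neg T_1^1\wedge\neg\bigl(T_0^1\wedge[X_0\ne o]\bigr).
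\]
\end{itemize}
Informally, a strongly held vertex calls up its successor, and a weakly held vertex calls up its predecessor. The game consists of $O(\ell)$ Boolean gates, two guards and eight chain gadgets, so it has the claimed size.

\medskip\noindent\textbf{Correctness.}
Fix an $\eps$-WSNE. The word of a live offer is either constant or computed from the word of a non-empty register. It is therefore pure, and (R1) and (R2) apply. We show that exactly one register is non-empty, and that its word is an end.

\medskip\noindent\emph{Case 1: both registers are empty.}
The start offer is firm and all other offers are dead. By (R2), register $0$ is full, a contradiction.

\medskip\noindent\emph{Case 2: both are non-empty, and $X_0,X_1$ are not adjacent.}
A live forward or backward offer to register $i$ carries a neighbor of $X_j$, and so does not carry $X_i$. By (R1), the keep offer to register $1$ is live. Thus $T_1^2\ne0$ and $T_1^1=1$. But then the keep and start offers to register $0$ are both dead, contradicting (R1).

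\medskip\noindent\emph{Case 3: both are non-empty, and $X_i\to X_j$.}
Here $X_j\ne o$, and there is no edge $X_j\to X_i$. By (R1), the word $X_i$ is carried by a live backward, keep or start offer to register $i$. Each of the three possibilities implies $T_j^3\ne1$, and therefore $T_j^4=0$. We obtain a contradiction by showing that register $j$ is full. Note that its forward and keep offers carry $X_j$, whereas its other offers, when live, do not.

Suppose first that $T_j^2=1$. Then the keep offer to $j$ is firm. Since $T_j^1=1$, the backward offer to $j$ is dead, and so is the start offer if $j=0$. By (R2), register $j$ is full.

Suppose next that $T_j^2\ne1$, so that $T_j^3=0$. By (R1), the forward or the keep offer to $j$ is live.
\begin{itemize}
\item If the forward offer is live, then $T_i^1=T_i^2=1$, and the keep offer to $i$ is firm. If $i=0$, the start offer is dead unless $X_0=o$.
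\item If the keep offer is live, then $T_j^1=1$, and the backward offer to $i$ is firm. If $i=0$, the start offer is dead.
\end{itemize}
The forward offer to $i$ is dead because $T_j^4=0$. In both cases, then, register $i$ has a firm offer and all its live offers carry $X_i$. So register $i$ is full. This makes the forward offer to $j$ firm, and it makes the backward offer to $j$ dead, as well as the start offer if $j=0$. Again register $j$ is full.

\medskip\noindent\emph{Case 4: register $i$ is non-empty and register $j$ is empty.}
The forward and backward offers to $i$ are dead. By (R1), $X_i$ is carried by a live keep or start offer, so it is not isolated. Assume that $X_i$ is not an end. Then it has a successor, and it has a predecessor unless $X_i=o$. We claim that one of the following holds:
\begin{enumerate}[(i)]
\item register $i$ is full;
\item $T_i^1=1$, $T_i^3=0$, and $X_i$ has a predecessor.
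\end{enumerate}
If $X_i=o$, then the start offer is firm and all live offers to $i$ carry $o$, which gives (i). Otherwise the keep offer to $i$ is live, so $T_i^1=1$ and the start offer is dead. If $T_i^3=0$, we have (ii). If $T_i^3\ne0$, then $T_i^2=1$, so the keep offer is firm and is the only live offer to $i$, which gives (i).

Under (i), the forward offer to $j$ is firm and the backward offer is dead. Under (ii), the backward offer to $j$ is firm and the forward offer is dead. The keep offer to $j$ is dead because $j$ is empty. If $j=0$, the start offer is dead because $T_1^1=1$. By (R2), register $j$ is full, a contradiction. Hence $X_i$ is an end.
\end{proof}

We can now match the running time of Theorem~\ref{thm:algorithm}. Besides the search problem, we consider the promise problem \textsc{Gap-Producer}. Given a game and a player $v$, the task is to distinguish the case that $s_v=1$ in some exact equilibrium from the case that $s_v=0$ in every $\eps$-WSNE. Theorem~\ref{thm:algorithm} solves this problem too: accept if $s_v>0$ for some listed profile.

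\begin{theorem}\label{thm:lower}
Fix $p$. Let $\eps(n)\in(0,\min\{p,1-p\})$ be a non-decreasing, possibly constant, sequence of rationals computable in time $\poly(n)$. Let $R(n)$ and $\lambda(n)$ be the corresponding parameters, and consider $n$-player games with accuracy $\eps(n)$. If $R(n)=\Omega(n)$, then an $\eps(n)$-WSNE can be found in polynomial time. If $R(n)=o(n)$, then:
\begin{enumerate}[(a)]
\item under \textup{(H1)}, an $\eps(n)$-WSNE cannot be found in polynomial time;
\item under \textup{(H2)}, it cannot be found in time $2^{c\lambda(n)n}\poly(n)$;
\item under ETH, \textup{\textsc{Gap-Producer}} cannot be solved in time $2^{c\lambda(n)n}\poly(n)$.
\end{enumerate}
Here $c>0$ depends only on the constant $\gamma$ in the hypothesis.
\end{theorem}

\begin{proof}
Write $\mu(n)=\lambda(n)n$. If $R(n)=\Omega(n)$, then $\mu(n)=O(\log n)$, and Theorem~\ref{thm:algorithm} applies.

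Let $R(n)=o(n)$. Distinguishing whether $R(n)\le\sqrt n$, we get
\[
\mu(n)\ge\min\left\{\sqrt n,\ \frac{n\ln n}{2R(n)}\right\}=\omega(\log n).
\]
Let $C$ be such that the game of Theorem~\ref{thm:reduction} has at most $C(\ell+R+m/\lambda)$ players. Choose $n_0\geq 1$ such that $CR(n)\le n/3$ for all $n\ge n_0$. Say that an \EOL{} instance \emph{fits} $n$ if the game built for $\eps(n)$ has at most $n$ players. This can be tested in time $\poly(n,\ell)$, and it holds whenever
\begin{equation}\label{eq:fit}
n\ge n_0,\qquad n\ge3C\ell,\qquad \mu(n)\ge3Cm.
\end{equation}
Given an instance, find the least $n$ that it fits, and pad the game to $n$ players with isolated players. Any $\eps(n)$-WSNE of this game solves the instance.

(a) Since $\mu(n)=\omega(\log n)$, condition~\eqref{eq:fit} shows that $n\le O(\ell)+2^{o(m)}$. A polynomial-time algorithm would thus solve \EOL{} in time $2^{o(m)}\poly(\ell)$.

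(b) If $n>n_0$, then $n-1$ violates one of the last two inequalities in~\eqref{eq:fit}. As $\mu(n-1)\le n-1$ and $m\le\ell$, either violation gives $\mu(n-1)<3C\ell$. Since $\lambda(n)$ is non-increasing, $\mu(n)\le2\mu(n-1)<6C\ell$. Every fixed polynomial in $n$ is $O(2^{c\mu(n)})$. An algorithm as in (b) would therefore solve \EOL{} in time $2^{12Cc\ell}\poly(\ell)$. For $c=\gamma/(13C)$, this contradicts (H2).

(c) Let $\varphi$ be a 3-CNF formula with $m$ variables and $\ell\ge m$ literal occurrences. Take an $m$-bit guard with output $X$ and flag $g$. Give each input a partner, as in the proof of Theorem~\ref{thm:size}, and compute $v=g\wedge\varphi(X)$. If $\sigma$ satisfies $\varphi$, then $v=1$ in an exact equilibrium with inputs $\sigma$, which exists as before. If $v\ne0$ in some $\eps$-WSNE, then $g\ne0$, so $X$ is pure and satisfies $\varphi$. The game has $O(\ell+R+m/\lambda)$ players, and the argument for (b) applies.
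\end{proof}

\section{Open Problems}

Three questions remain.
\begin{itemize}
\item A gadget for $m$ separate \PURIFY{} gates needs $\Omega(mR/(1+\ln R))$ players, and $O(mR)$ players suffice. Which is the correct order when $m$ is large?
\item Our guard uses $\Theta(R^2)$ edges per block. What is the best exponent in terms of the number of edges?
\item Does finding an $\eps$-WSNE reduce in polynomial time to \EOL{} with $O(\lambda n+\log n)$-bit vertices? This would show that a hypothesis such as (H1) is also necessary for Theorem~\ref{thm:lower}(a).
\end{itemize}

\end{document}
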